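# Learned Index with Exact Segment Error

Claude

*Autonomous unpublished manuscript*

## Abstract

An ε-bounded learned index covers sorted keys with linear segments, and the total prediction error of a segment reflects both index size and search cost. For i.i.d. key gaps with mean μ and variance σ², Chen et al. (2023) place its expectation between $0.56(\mu/\sigma)\epsilon^2$ and $0.78(\mu/\sigma)^2\epsilon^3$ for the fixed-slope learner MET. We close this gap and extend the result to the learners used in practice. For MET, FITing-Tree, RadixSpline, the anchored cone and PGM, the expectation is $(c+o(1))(\mu/\sigma)^2\epsilon^3$, where $c$ depends only on the learner. We evaluate $c$ for MET, the cone and PGM. For PGM,

$$c=\frac{187\zeta(3)}{6\pi^2}-\frac{341\zeta(5)}{2\pi^4}-\frac23\approx1.3143,$$

and we also determine the whole limit law of the segment error. For FITing-Tree and RadixSpline we find the asymptotic squared error and bracket $c$. These results identify the asymptotically optimal way to vary ε across data localities.

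## 1 Introduction

A learned index predicts the position of a key and then searches near the prediction. Many designs use linear segments whose error never exceeds ε (Galakatos et al., 2019; Ferragina & Vinciguerra, 2020; Kipf et al., 2020). With exponential search, the cost of a query depends on the actual error, which may be well below ε.

Chen et al. (2023) therefore study $SegErr$, the sum of the absolute errors within one segment, and tune ε to keep it level across the data. Their main theorem states that, for MET and $\epsilon\gg\sigma/\mu$,

$$\sqrt{\tfrac1\pi}\,\frac\mu\sigma\,\epsilon^2<\mathbb E[SegErr]<\tfrac23\sqrt{\tfrac2\pi}\left(\tfrac53\right)^{3/4}\left(\frac\mu\sigma\right)^2\epsilon^3. \tag{1}$$

The two sides differ by an unbounded factor, so their framework has to learn the exponents. Moreover, MET fixes its line before reading the keys. Practical learners choose the line afterwards, so their errors do not form a stopped random walk and (1) does not cover them.

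We address both issues. Our contributions are the following:

- We replace (1) by an asymptotic equality for MET and for three data-dependent fitting rules, assuming only finite variance.
- We derive the exact limit law of the error for the optimal rule of PGM and for the anchored cone, and evaluate its mean in closed form.
- We prove that equalizing expected segment errors is asymptotically optimal for the trade-off between segment count and mean absolute error (MAE).

## 2 Background

**Segment Length.** Put $L=\epsilon\mu/\sigma$. Ferragina et al. (2020) show that a MET segment covers about $L^2$ keys on average. Chen (2026) computes the laws of the times for which Brownian motion can be fitted by an arbitrary line or by a line through the origin. Their means are $40\zeta(3)/\pi^2-4/3$ and $21\zeta(3)/\pi^2$. Chen & Zhang (2026) transfer such constants to learned indexes under a third-moment assumption, and report the value 1.09 for FITing-Tree and RadixSpline. We claim none of these length constants as new.

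**Segment Error.** A length estimate gives the bound $SegErr\le\epsilon\cdot Len$, but does not say where the errors lie in $[-\epsilon,\epsilon]$. To our knowledge, (1) has not been sharpened. The MET constant below needs only the classical Brownian Green function, and the main work concerns the other learners.

We use several ideas that appear in Chen (2026) for lengths: integrating over slopes with the time between extrema as a weight, inverting time, and evaluating integrals by residues. Here the slope integral is localized at the stopping time, which gives access to the residual path. Appx. D uses the martingales of Kennedy (1976).

## 3 The Error of a Learned Segment

### 3.1 Problem Formulation

Keys $x_0<x_1<\cdots$ have positions $0,1,\dots$ and gaps $x_j-x_{j-1}=\mu+\sigma\xi_j>0$. The $\xi_j$ are i.i.d. with a fixed law of mean 0 and variance 1. All limits are taken as $L=\epsilon\mu/\sigma\to\infty$ with $\epsilon\ge1$, which is the regime $\epsilon\gg\sigma/\mu$ of (1). Positivity of the gaps keeps $\sigma/\mu$ bounded.

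A line $S$ is *feasible* on keys $0,\dots,n$ if all errors $e_j=S(x_j)-j$ lie in $[-\epsilon,\epsilon]$. A learner is specified by its *admissible* lines.

| Learner | Admissible lines on keys $0,\dots,n$ | Used in |
|---|---|---|
| MET | slope $1/\mu$, through $(x_0,0)$ | Ferragina et al. (2020) |
| Chord | through $(x_0,0)$ and $(x_n,n)$ | FITing-Tree, RadixSpline |
| Cone | any line through $(x_0,0)$ | swing filter (Elmeleegy et al., 2009), restarted at a key |
| PGM | any line | PGM-index |

Let $Len$ be the first $n\ge1$ for which no admissible line is feasible. The learner outputs any admissible feasible line for keys $0,\dots,Len-1$, and

$$SegErr=\sum_{j<Len}|e_j|.$$

Restarting at the rejected key gives i.i.d. segments. RadixSpline restarts one key earlier, a case covered at the end of Appx. A.

### 3.2 Prediction Error Estimation

**Theorem 1.** *For each of the four learners there is a constant $c>0$, independent of the gap law and of the choice of output line, such that*

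$$\mathbb E[SegErr]=(c+o(1))\left(\frac\mu\sigma\right)^2\epsilon^3 .$$

*Moreover,*

$$c_{\rm MET}=\frac13,\qquad c_{\rm Cone}=\frac{31\zeta(3)}{2\pi^2}-\frac{93\zeta(5)}{\pi^4},\qquad c_{\rm PGM}=\frac{187\zeta(3)}{6\pi^2}-\frac{341\zeta(5)}{2\pi^4}-\frac23 .$$

Thus the lower bound in (1) is too small by a factor of order $L$. The upper bound is 2.34 times too large for MET, and it does not extend to Cone or PGM. In the following table, $\ell=\lim\mathbb E[Len]/L^2$.

| Learner | $\ell$ (known) | $c$ | limiting MAE$/\epsilon=c/\ell$ |
|---|---|---|---|
| MET | 1 | 0.3333 | 0.3333 |
| Cone | 2.5577 | 0.8978 | 0.3510 |
| PGM | 3.5384 | 1.3143 | 0.3714 |

Theorem 1 is the case $V(y)=|y|$ of a result for general losses. For an even continuous $V:[-1,1]\to[0,\infty)$, define

$$\gamma(a)=\int_{-1}^1V(y)\frac{\cosh2a-\cosh2ay}{a\sinh2a}\,dy,\qquad \kappa(a)=2\int_0^1V(y)\frac{\sinh(a(1-y))\cosh ay}{a\cosh a}\,dy,$$

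with the values at $a=0$ given by continuity.

**Theorem 2.** *For each learner, $L^{-2}\sum_{j<Len}V(e_j/\epsilon)$ converges in law, and with all moments, to a random variable $A_V$ whose law does not depend on the gap law. Its mean is*

$$\text{MET:}\quad\int_{-1}^1V(y)(1-|y|)\,dy,$$

$$\text{Cone:}\quad\int_0^\infty\left[\frac{\gamma(a)}{\cosh^2a}-\frac{\kappa(a)}{\sinh^2a}+\frac{\kappa(0)}{a^2}\right]da, \tag{2}$$

$$\text{PGM:}\quad\int_0^\infty\left[\gamma(a)\frac{4a\coth2a-6}{\sinh^22a}+\frac{\gamma(0)}{a^2}\right]da. \tag{3}$$

*For Cone and PGM, the Laplace transform of $A_V$ is given by Proposition 1 in Appx. B.*

We have no closed form for $c_{\rm Chord}$, but the squared error of this learner is explicit. Label a binary tree with pairs $(w,a)$. The root is $(4,2)$, and the children of $(w,a)$ are $(-2w,\,1+\sqrt{1+a^2})$ and $(-w,\,a+2)$. Summing over all nodes, put

$$\Phi(t)=1-\sum we^{-a^2/(2t)}.$$

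**Theorem 3.** *For Chord, $\ell=\int_0^\infty\Phi(t)\,dt$. With $q=\frac13\int_0^\infty t\,\Phi(t)\,dt$,*

$$\mathbb E\sum_{j<Len}e_j^2=(q+o(1))\left(\frac\mu\sigma\right)^2\epsilon^4,\qquad q\le c_{\rm Chord}\le\sqrt{\ell q}.$$

Numerically, the two bounds are about 0.24 and 0.51. We outline the proofs here and give them in full in the appendix.

• **Brownian residual.** After rescaling, the feasible lines shrink to a single line as the segment ends. The errors converge to the residual of Brownian motion from that line.

• **Integration over slopes.** The final slope depends on the whole path. We count the fixed slopes for which the path nearly reaches the final contact pattern, and evaluate each by Girsanov's theorem and excursion theory. Fatou's lemma bounds the true law by the resulting measure. Their total masses agree, which forces equality.

• **Evaluation.** Differentiating the Laplace transform gives (2) and (3), and residues give the constants. For Chord, time inversion turns the stopping rule into a linear boundary for the Brownian range.

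### 3.3 Consequences for the ε-Learner

Suppose $n$ keys form finitely many localities. Locality $k$ holds a fraction $p_k>0$ of the keys and has i.i.d. gaps with $r_k=\mu_k/\sigma_k$. It is segmented separately with tolerance $\epsilon_k$, restarting at rejected keys. Let $N$ be the total number of segments.

**Corollary 1.** *Let $n\to\infty$ and then $\min_k\epsilon_k\to\infty$. For each learner,*

$$\mathrm{MAE}^2\cdot\frac Nn\ \ge\ (1+o(1))\,\frac{c^2}{\ell^3}\Big(\sum_kp_kr_k^{-2/3}\Big)^3 .$$

*Among fixed ratios of the tolerances, equality holds exactly when $\epsilon_k\propto r_k^{-2/3}$, that is, when the expected segment errors are asymptotically equal. A common ε gives $(c^2/\ell^3)\sum_kp_kr_k^{-2}$ instead.*

*Proof.* By the renewal–reward theorem, almost surely

$$\frac Nn\to\sum_k\frac{p_k}{\mathbb E[Len_k]},\qquad \mathrm{MAE}\to\sum_kp_k\frac{\mathbb E[SegErr_k]}{\mathbb E[Len_k]}.$$

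By Theorem 2, these limits are asymptotic to $\ell^{-1}\sum p_k(r_k\epsilon_k)^{-2}$ and $(c/\ell)\sum p_k\epsilon_k$. Hölder's inequality gives

$$\Big(\sum p_k\epsilon_k\Big)^2\sum p_k(r_k\epsilon_k)^{-2}\ge\Big(\sum p_kr_k^{-2/3}\Big)^3,$$

with equality exactly when $r_k^2\epsilon_k^3$ is constant. □

Chen et al. (2023) fit the model $SegErr=w_1(\mu/\sigma)^{w_2}\epsilon^{w_3}$. In their gap model, the correct asymptotic parameters are $(c,2,3)$. Their range for $w_1$, about $[0.56,0.78]$, contains none of the three constants evaluated in Theorem 1.

## 4 Consistency Checks

Setting $V=1$ in (2) and (3) gives $21\zeta(3)/\pi^2$ and $40\zeta(3)/\pi^2-4/3$, the means found by Chen (2026). For $V(y)=|y|$, the trapezoidal rule with step $1/2$ gives 0.8978 and 1.3143, in agreement with Theorem 1. Numerical integration of $\Phi$ gives about 1.09, as reported by Chen & Zhang (2026). No proof depends on these checks.

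## 5 Conclusions

Under i.i.d. gaps, the expected segment error is asymptotic to a constant times $(\mu/\sigma)^2\epsilon^3$ for all four fitting rules. This fixes the exponents of the ε-learner and justifies equalizing segment errors. Our results are asymptotic and have not been tested on real datasets. A convergence rate and a closed form for $c_{\rm Chord}$ remain open.

## References

D. Chen, W. Li, Y. Li, B. Ding, K. Zeng, D. Lian, and J. Zhou. Learned index with dynamic ε. *ICLR*, 2023.

Y. Chen. Moment constants for Brownian affine approximation. arXiv:2609.08068, 2026.

Y. Chen and Y. Zhang. The anatomy of piecewise-linear learned indexes. arXiv:2611.32049, 2026.

H. Elmeleegy, A. Elmagarmid, E. Cecchet, W. Aref, and W. Zwaenepoel. Online piece-wise linear approximation of numerical streams with precision guarantees. *PVLDB*, 2009.

P. Ferragina, F. Lillo, and G. Vinciguerra. Why are learned indexes so effective? *ICML*, 2020.

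P. Ferragina and G. Vinciguerra. The PGM-index. *PVLDB*, 13(8), 2020.

A. Galakatos, M. Markovitch, C. Binnig, R. Fonseca, and T. Kraska. FITing-Tree: A data-aware index structure. *SIGMOD*, 2019.

D. P. Kennedy. Some martingales related to cumulative sum tests and single-server queues. *Stochastic Processes and their Applications*, 4, 1976.

A. Kipf et al. RadixSpline: A single-pass learned index. *aiDM*, 2020.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

# Appendix

- Appx. A proves the **Brownian limit**.
- Appx. B derives the **exact law** for Cone and PGM.
- Appx. C evaluates the **constants** in Theorems 1 and 2.
- Appx. D treats the **Chord** learner.

## A The Brownian Limit

Let $B$ be standard Brownian motion. The admissible lines $s\mapsto as+b$ on $[0,t]$ are those with $a=b=0$ for MET, with $a=B_t/t$ and $b=0$ for Chord, with $b=0$ for Cone, and all lines for PGM.

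Let $F(t)$ be the least uniform error of an admissible line on $[0,t]$. After rescaling time to $[0,1]$, this is a Lipschitz function of the path. Hence $F$ is continuous and $F(0+)=0$. Define the stopping time

$$T=\inf\{t:F(t)\ge1\}.$$

Since $F_{\rm PGM}(1)\ge\frac12|B_{1/2}-B_1/2|$, we have $p:=\Pr(F_{\rm PGM}(1)\le1)<1$. Independent increments then give $\Pr(T>k)\le p^k$ for every learner.

**Lemma 1.** *Almost surely:*

1. *Exactly one admissible line $(a^*,b^*)$ has error at most 1 on $[0,T]$. Write $R_s=B_s-a^*s-b^*$ for $s\ge0$.*
2. *For Cone and PGM, $|R_T|=1$. If $R_T=1$, then $R$ first equals $-1$ at a time $s_2\in(0,T)$. In that case $R$ equals 1 before $s_2$ for PGM, while $R<1$ on $[0,T)$ for Cone.*
3. *$R-R_T$ takes both signs immediately after $T$, and $F(t)>1$ for some $t>T$ arbitrarily close to $T$.*

*Proof.* Call $s\le T$ a *contact* if $|R_s|=1$. Part 1 is trivial for MET and Chord.

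For PGM, Chebyshev's alternation theorem says that the best line is unique and is characterized by three contacts of alternating sign. Such a triple in $[0,t]$ forces $F(t)\ge1$, so every alternating triple ends at $T$. If $R_T=1$, take a triple $t_1<t_2<T$. Then $t_1<s_2$, since otherwise $(s_2,t_1,t_2)$ would alternate.

For Cone, a best line has contacts of both signs, since otherwise a small tilt would improve it. These contacts occur at positive times, so they fix the slope. Two opposite contacts in $[0,t]$ force $F(t)\ge1$, so every such pair ends at $T$. This proves parts 1 and 2.

The line $(a^*,b^*)$ is determined at time $T$, so the strong Markov property gives the first claim of part 3. Except for Chord, $|R|$ therefore exceeds 1 immediately after $T$, and uniqueness gives $F(t)>1$. For Chord, $R_T=0$ and there is a contact $s\in(0,T)$. The chord over $[0,t]$ has residual $R_s-(s/t)R_t$ at $s$. This exceeds 1 in absolute value when $R_t$ and $R_s$ have opposite signs. □

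**Lemma 2.** *The convergence in Theorem 2 holds with $A_V=\int_0^TV(R_s)\,ds$.*

*Proof.* Put $\nu=\sigma/(\mu L)=\epsilon/L^2$, which tends to 0. Let $B^L$ linearly interpolate $j/L^2\mapsto(\xi_1+\dots+\xi_j)/L$. Write a positive slope as $1/(\mu(1+\nu a))$. The errors of a line with this slope are

$$\frac{e_j}\epsilon=\frac{B^L_t-at-b}{1+\nu a},\qquad t=j/L^2, \tag{4}$$

where $b$ encodes the intercept. Admissible lines for the keys correspond to admissible pairs $(a,b)$ for $B^L$.

Lines of nonpositive slope are infeasible once $t>2\nu$. Feasibility at times 0 and $t$ gives

$$|b|\le1+\nu|a|,\qquad |a|t\le|B^L_t|+2+2\nu|a|. \tag{5}$$

Let $\omega_L=(\sigma/\mu)\sup_{n>\epsilon}|\xi_1+\dots+\xi_n|/n$. Then $\omega_L\to0$ almost surely. Indeed, the strong law applies along subsequences with $\epsilon\to\infty$, and $\sigma/\mu\to0$ along subsequences with bounded ε. By the theorems of Donsker and Skorokhod, we may assume that almost surely $B^L\to B$ locally uniformly and $\omega_L\to0$.

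*Lower bound on the length.* Fix $t<T$. For MET, Cone and PGM, a line with Brownian error below 1 on $[0,t]$ is feasible there for large $L$, by (4).

For Chord, $\sup_{t'\le t}F(t')<1$, and the chord residuals of $B^L$ and $B$ differ by at most $2\sup_{[0,t]}|B^L-B|$. For the chord to key $n>\epsilon$, the denominator in (4) is $(x_n-x_0)/(\mu n)\ge1-\omega_L$. Chords to keys $n\le\epsilon$ are always feasible. Hence $\liminf Len/L^2\ge T$ for all four learners.

*Upper bound on the length.* Take $t>T$ with $F(t)>1$. If $Len/L^2>t$ along a subsequence, then (5) gives a convergent subsequence of feasible lines. Its limit is admissible and has error at most 1 on $[0,t]$, a contradiction. By Lemma 1, $Len/L^2\to T$.

*The errors.* By the same compactness argument and Lemma 1(1), the output line converges to $(a^*,b^*)$. By (4), the Riemann sum $L^{-2}\sum V(e_j/\epsilon)$ converges to $A_V$.

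*Moments.* Let $p_L$ be the probability that some line is feasible across $\lceil L^2\rceil$ gaps. Compactness gives $\limsup p_L\le p<1$. Disjoint blocks of gaps are independent, so $\Pr(Len>k\lceil L^2\rceil)\le p_L^k$. The normalized sum is at most $\|V\|_\infty Len/L^2$, so all its powers are uniformly integrable. □

For RadixSpline, the $i$-th segment begins with one gap that has already been seen when $i\ge2$. Fix $i$. By induction, this gap is among the first $O_P(L^2)$ gaps, so its $\xi$ is $o_P(L)$. It changes $B^L$ and $\omega_L$ by $o_P(1)$, and the tail bound holds after dropping the first block. Lemma 2 therefore applies to this segment too.

## B The Exact Law for Cone and PGM

For $\lambda\ge0$, let $\varphi$ and $\psi$ solve $\frac12f''=(\lambda+V)f$ on $[-1,1]$, with

$$\varphi(-1)=0,\quad\varphi'(-1)=1,\qquad\psi(0)=1,\quad\psi'(0)=0.$$

Put $D=\varphi(1)$ and $C=\psi(1)$. For $k=0,1$, define the following, evaluated at $\lambda=a^2/2$:

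$$P_k(a)=\begin{cases}\displaystyle\left[\int_{-1}^1e^{-a(1-x)}\frac{\varphi(x)}D\,dx\right](-\partial_\lambda)^k\frac1D&\text{for PGM},\\[3mm] \displaystyle e^{-a}\,(-\partial_\lambda)^k\frac1{2C}&\text{for Cone}.\end{cases}$$

**Proposition 1.** *For Cone and PGM,* $\displaystyle\ \mathbb E\,e^{-A_V}=2\int_{\mathbb R}\frac{P_1(a)}{D}\,da.$

Replacing $V$ by $hV$, $h\ge0$, gives the Laplace transform of $A_V$.

Call $\exp(-\int(\lambda+V))$, with $V$ evaluated along the path, the *weight* of a path in $[-1,1]$. We use two classical facts (Revuz & Yor, 1999).

**(F1)** By the Feynman–Kac formula, Brownian motion from $x$, stopped on leaving $(-1,1)$, has expected weight $\varphi(x)/D$ on the event that it exits at 1. From $x=0$, each exit side contributes $1/(2C)$.

**(F2)** The excursions below the running maximum, indexed by its level, form a Poisson process. Those reaching depth 2 occur at rate $1/2$. Until it reaches that depth, such an excursion is a three-dimensional Bessel process from 0. The same holds above the running minimum.

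Up to its hitting time of 2, this Bessel process is Brownian motion conditioned to reach 2 before 0. By (F1), its expected weight when placed across $[-1,1]$ is

$$\lim_{z\downarrow0}\frac2z\cdot\frac{\varphi(z-1)}D=\frac2D.$$

So a *crossing* of the strip contributes $1/D$ per unit of level. Since $V$ is even, the direction does not matter.

*Proof of Proposition 1.*

**Step 1: a contact pattern for each slope.** Fix $a$ and put $X_s=B_s-as$.

- For PGM, let $\theta$ be the first time $X$ is 2 below its running maximum, and let $g$ be the last time of that maximum before $\theta$. Let $E_a$ be the event that $X_t-X_s<2$ for all $s\le t\le\theta$.
- For Cone, let $\theta$ be the exit time from $(-1,1)$, let $g=0$, and let $E_a=\{X_\theta=-1\}$.

In both cases, let $\tau$ be the first time after $\theta$ at which $X$ is 2 above its minimum since $\theta$. Let $m$ be the last time of that minimum before $\tau$. These times are almost surely finite for every drift. On $E_a$, put

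$$Y=X_\theta-X_m,\qquad J=m-g,$$

$$A(a)=\int_0^\theta V(X_s-X_\theta-1)\,ds+\int_\theta^\tau V(X_s-X_m-1)\,ds .$$

Both arguments of $V$ lie in $[-1,1]$. For bounded continuous $\Psi\ge0$, define

$$Q_\delta(\Psi)=\frac1\delta\int_{\mathbb R}\mathbb E\big[J\,\Psi(A(a));\,E_a,\ Y<\delta\big]\,da .$$

**Step 2: the limit of $Q_\delta$.** By Girsanov's theorem, we may treat $X$ as driftless after inserting the factor

$$e^{-aX_\tau-\lambda\tau}=e^{-a(X_\theta+2)}\,e^{aY}e^{-\lambda\tau},\qquad\lambda=a^2/2 .$$

Split the path at $\theta$ by the strong Markov property, and write $J=(\theta-g)+(m-\theta)$.

The part before $\theta$, with the factors $(\theta-g)^k$ and $e^{-a(X_\theta+2)}$, contributes $P_k(a)$. For Cone this is (F1). For PGM, apply the compensation formula at the level $X_g=1-x\in(0,2)$. On $E_a$, the recentered path starts at $x$, reaches 1 before $-1$, and then makes a crossing of duration $\theta-g$. Facts (F1) and (F2) give $P_k(a)$.

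After $\theta$, apply the compensation formula at the depth $Y=y$:

$$\mathbb E\big[Je^{-A(a)};E_a,\,Y<\delta\big]=\frac1D\int_0^\delta e^{ay}\big[P_1\alpha_0(y)+P_0\alpha_1(y)\big]\,dy .$$

Here, with $H$ the time at which $B$ hits $-y$,

$$\alpha_k(y)=\mathbb E\Big[H^ke^{-\int_0^H(\lambda+V(B_s+y-1))\,ds};\ B\text{ has no rise of size 2 before }H\Big].$$

We have $\alpha_0\le1$ and $\alpha_0(y)\to1$ as $y\downarrow0$. Also $\alpha_1(y)\le2y$, the mean exit time from $(-y,2)$.

As expectations of weights, $P_0$, $P_1$ and $1/D$ are at most their values for $V=0$. In that case

$$\varphi(x)=\frac{\sinh(a(1+x))}a,\qquad D=\frac{\sinh2a}a,\qquad C=\cosh a,$$

and $P_0,P_1$ are bounded in $a$. For $\delta\le1$, a constant times $e^{|a|}a/\sinh2a$ is therefore an integrable majorant. By dominated convergence,

$$\lim_{\delta\downarrow0}Q_\delta(x\mapsto e^{-x})=\int_{\mathbb R}\frac{P_1}D\,da. \tag{6}$$

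**Step 3: a pathwise lower bound.** Fix a path that satisfies Lemma 1 and has $R_T=1$. Let $s_2$ and $s_2'$ be the first and last times in $[0,T]$ at which $R=-1$. Let $s_1$ be the first time at which $R=1$ for PGM, and let $s_1=0$ for Cone. Then $s_1<s_2$, so $J^*:=s_2'-s_1>0$.

Take $a=a^*+\eta$ with $\eta\downarrow0$, so that $X_s=b^*+R_s-\eta s$. We record three consequences.

- The tilt strictly lowers every rise, so $X$ has no rise of size 2 on $[0,T]$. For Cone, also $X<1$ there.
- The condition defining $\theta$ is met by time $s_2$. For any fixed $s<s_2$, it is not met on $[0,s]$ once $\eta$ is small. Hence $\theta\le s_2$ and $\theta\to s_2$. With the first point, this shows that $E_a$ holds and $\tau>T$.
- If $t>T$ and $R_t>1$, then $X_t-X_{s_2}>2$ for small $\eta$. By Lemma 1(3), $\tau\to T$.

It follows that $X_\theta$ and $X_m$ tend to $b^*-1$, so $A(a)\to A_V$. Also $m\le T$ for small $\eta$, because $R$ is close to 1 on $[T,\tau]$.

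For both learners,

$$Y=X_g-X_m-(R_{s_1}+1).$$

For small $\eta$ we have $X_g\ge X_{s_1}$ and $X_m\le X_{s_2'}$, while $R_g\le R_{s_1}$ and $R_m\ge-1$. These two pairs of inequalities give

$$\eta J^*\le Y\le\eta J .$$

Every limit point of $m$ is a time in $[0,T]$ with $R=-1$, so it is at most $s_2'$. Likewise, every limit point of $g$ is at least $s_1$. Hence $J\to J^*$.

The conditions $E_a$ and $Y<\delta$ therefore hold on an interval of slopes of length $(1-o(1))\delta/J^*$ to the right of $a^*$. On that interval, $J\Psi(A(a))\to J^*\Psi(A_V)$. Fatou's lemma gives

$$\mathbb E[\Psi(A_V);R_T=1]\le\liminf_{\delta\downarrow0}Q_\delta(\Psi). \tag{7}$$

**Step 4: equality of masses.** Put $I=\int_{-1}^1\cosh(a(1-x))\varphi(x)\,dx$ and $K=D^{-2}$. From now on, primes denote $\partial_a$. Combining $a$ with $-a$ and using $\partial_\lambda=a^{-1}\partial_a$,

$$\int_{\mathbb R}\frac{P_1}D\,da=\begin{cases}\displaystyle-\int_0^\infty\frac ID\,\frac{K'}a\,da&\text{for PGM},\\[3mm] \displaystyle-\int_0^\infty\frac{\cosh a}{aD}\Big(\frac1C\Big)'da&\text{for Cone}.\end{cases} \tag{8}$$

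For $V=0$ we have $I=D$. With $u=2a$, the PGM integral is

$$\int_0^\infty\frac{u\cosh u-\sinh u}{\sinh^3u}\,du=\left[\frac{\coth u}2-\frac u{2\sinh^2u}\right]_0^\infty=\frac12 .$$

The Cone integral is $\frac12\int_0^\infty\operatorname{sech}^2a\,da=\frac12$. By (6) with $V=0$, it follows that $Q_\delta(1)\to\frac12$. By symmetry, $\Pr(R_T=1)=\frac12$ as well.

Now apply (7) to $\Psi(x)=e^{-x}$ and to $\Psi(x)=1-e^{-x}$. Both right-hand limits exist, and the two inequalities add up to $\frac12\le\frac12$. So both are equalities. The symmetry $B\mapsto-B$ supplies the factor 2. □

## C Proof of Theorems 1 and 2

Lemma 2 gives the convergence, with $c=\mathbb E\int_0^T|R_s|\,ds\in(0,\infty)$. For MET, Brownian motion from 0 killed at $\pm1$ has Green function $1-|y|$. This gives the stated mean and $c_{\rm MET}=1/3$.

**The means.** Replace $V$ by $hV$ in Proposition 1, and let a dot denote $\partial_h$ at $h=0$. For each $a$, the integrand $P_1/D$ is the Laplace transform in $h$ of a positive measure. Monotone convergence therefore allows differentiation under the integral.

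With $S_a(z)=\sinh(az)/a$, variation of constants gives

$$\dot\varphi(x)=2\int_{-1}^xS_a(x-y)V(y)S_a(1+y)\,dy,\qquad \dot C=2\int_0^1S_a(1-y)V(y)\cosh ay\,dy .$$

Thus $\dot D=\gamma D$ and $\dot C=\kappa C$. Since

$$\int_y^1\cosh(a(1-x))S_a(x-y)\,dx=\tfrac12(1-y)S_a(1-y)$$

and $V$ is even, we also have

$$\dot I=\int_{-1}^1(1-y)V(y)S_a(1-y)S_a(1+y)\,dy=\dot D/2 .$$

So the $h$-derivatives of $I/D$ and $K$ are $-\gamma/2$ and $-2\gamma K$. Differentiating (8) yields

$$\mathbb EA_V=-\int_0^\infty\frac{\gamma K'+4(\gamma K)'}a\,da\quad\text{for PGM, with } K=\frac{a^2}{\sinh^22a},$$

$$\mathbb EA_V=-\int_0^\infty\frac{\gamma\,(\operatorname{sech}a)'+(\kappa\operatorname{sech}a)'}{\sinh a}\,da\quad\text{for Cone}.$$

In each formula, integrate the second term by parts on $[r,\infty)$. The boundary terms are $\gamma(0)/r+O(r)$ and $\kappa(0)/r+O(r)$. Writing $1/r=\int_r^\infty a^{-2}da$ and letting $r\downarrow0$ gives (3) and (2). This proves Theorem 2.

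**Basic integrals.** Now let $V(y)=|y|$. Put $z_3=\zeta(3)/\pi^2$, $z_5=\zeta(5)/\pi^4$, and

$$\langle f\rangle=\frac12\int_{\mathbb R+i}f(u)\,du .$$

Use $u=2a$ in (3) and $u=a$ in (2). Both integrands are even, analytic for $|\operatorname{Im}u|\le1$, and $O(|u|^{-2})$ at infinity. Each integral thus equals $\langle\cdot\rangle$ of its integrand. The correction terms disappear because $\langle u^{-2}\rangle=0$.

Summing residues in the upper half-plane, with contours passing midway between poles, gives

$$\langle u^{-2}\operatorname{csch}^2u\rangle=2z_3,\qquad\langle u^{-4}\operatorname{csch}^2u\rangle=-4z_5,$$

$$\langle u^{-2}\operatorname{sech}^2u\rangle=-14z_3,\qquad\langle u^{-4}\operatorname{sech}^2u\rangle=124z_5,$$

$$\langle u^{-3}\operatorname{csch}u\rangle=\tfrac34z_3,\qquad\langle u^{-5}\operatorname{csch}u\rangle=-\tfrac{15}{16}z_5,\qquad\langle u^{-3}\operatorname{csch}2u\rangle=3z_3 .$$

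**PGM.** Write $k=\coth u$ and $s=\operatorname{csch}u$. Direct integration gives $\gamma=2k/u-4/u^2+4(k-s)/u^3$. Hence $c_{\rm PGM}=\langle\gamma\,(uk-3)s^2\rangle$ equals

$$\Big\langle2k^2s^2-\frac{10ks^2}u+\frac{12s^2}{u^2}+\frac{4k^2s^2}{u^2}-\frac{12ks^2}{u^3}-\frac{4ks^3}{u^2}+\frac{12s^3}{u^3}\Big\rangle .$$

With primes now denoting $d/du$, we have

$$k^2s^2=-\tfrac13(k^3)'=\tfrac16(s^2)''+\tfrac13s^2,\qquad ks^n=-\tfrac1n(s^n)',\qquad s^3=\tfrac12(s''-s).$$

After integration by parts, the seven terms are, in order,

$$-\tfrac23,\quad10z_3,\quad24z_3,\quad\tfrac83z_3-16z_5,\quad-72z_5,\quad-z_3-15z_5,\quad-\tfrac92z_3-\tfrac{135}2z_5 .$$

Their sum is $\frac{187}6z_3-\frac{341}2z_5-\frac23$.

**Cone.** Write $t=\tanh u$. Then

$$\gamma=\frac{t+1/t}{2u}-\frac1{u^2}+\frac t{2u^3},\qquad\kappa=\frac t{2u}-\frac1{2u^2}+\frac t{2u^3},$$

so

$$c_{\rm Cone}=\Big\langle\frac{t\operatorname{sech}^2u}{2u}-\frac{\operatorname{sech}^2u}{u^2}+\frac{t\operatorname{sech}^2u}{2u^3}+\frac{\operatorname{csch}^2u}{2u^2}-\frac{\operatorname{csch}2u}{u^3}\Big\rangle .$$

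Since $t\operatorname{sech}^2u=-\frac12(\operatorname{sech}^2u)'$, the five terms are $\frac72z_3$, $14z_3$, $-93z_5$, $z_3$ and $-3z_3$. Their sum is $\frac{31}2z_3-93z_5$. This proves Theorem 1. □

## D Proof of Theorem 3

By time inversion, $W_u=uB_{1/u}$ is a Brownian motion. For $u=1/s$ and $v=1/t'$,

$$B_s-\frac s{t'}B_{t'}=\frac{W_u-W_v}u. \tag{9}$$

**The law of $T$.** By (9), $T>t$ exactly when $|W_u-W_v|<u$ for all $u>v\ge1/t$. Let $M_u$ and $m_u$ be the maximum and minimum of $W$ on $[1/t,u]$. The condition is equivalent to $M_u-m_u<u$ for all $u\ge1/t$. Thus $\{T\le t\}=\{U<\infty\}$, where $U$ is the first $u$ with $M_u-m_u=u$.

For $a\ge2$, put $\chi(a)=a^2/2-a\ge0$ and

$$N^a_u=\tfrac12e^{-a^2u/2}\big[\cosh(a(M_u-W_u))+\cosh(a(W_u-m_u))\big].$$

By Itô's formula, this is a local martingale. Up to time $U$ it satisfies $0\le N^a_u\le e^{-\chi(a)u}\le1$. On $\{U=\infty\}$ it tends to 0, since $M_u-m_u=o(u)$. Optional stopping gives

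$$e^{-a^2/(2t)}=\mathbb E[N^a_U;\,U<\infty]. \tag{10}$$

At time $U$, the process $W$ is at one of its extremes. Otherwise its range would be constant just before $U$ and would already exceed $u$. Let $a_1=1+\sqrt{1+a^2}$ and $a_2=a+2$, so that $\chi(a_1)=a^2/2$ and $\chi(a_2)=a^2/2+a$. Then

$$4N^a_U=e^{-\chi(a)U}+2e^{-\chi(a_1)U}+e^{-\chi(a_2)U}.$$

Multiply by $w/4$ and sum over the tree. At depth $n$ we have $\sum|w|=4\cdot3^n$ and $a\ge n+2$, so the sum converges absolutely and uniformly for $U\ge1/t$. The last two terms of each node cancel the first terms of its children. Only $e^{-\chi(2)U}=1$ remains. Summing (10) with weights $w$ therefore gives $\Pr(T>t)=\Phi(t)$.

**The squared error.** Fix $s>0$ and put $Z_r=W_{1/s}-W_{1/s-r}$ for $0\le r\le1/s$. This is a Brownian motion in the filtration generated by the increments of $W$ on $[1/s-r,\infty)$.

By (9), $r^*=(1/s-1/T)_+$ is a bounded stopping time for that filtration, and $R_s\mathbf 1_{\{s<T\}}=sZ_{r^*}$. Wald's identity gives $\mathbb E[R_s^2;\,s<T]=s^2\,\mathbb E[r^*]$. Integrating over $s$,

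$$\mathbb E\int_0^TR_s^2\,ds=\mathbb E\int_0^T\Big(s-\frac{s^2}T\Big)ds=\frac{\mathbb E[T^2]}6=q .$$

Lemma 2 with $V=1$ and $V(y)=y^2$ gives the formula for $\ell$ and the squared-error asymptotics. Finally, $R_s^2\le|R_s|$ gives $q\le c_{\rm Chord}$, and the Cauchy–Schwarz inequality gives $c_{\rm Chord}\le\sqrt{\ell q}$. □
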